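\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\title{Synchronization on circles and spheres by subtracting the mean}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Place $n$ points on the unit sphere of $\R^d$, $d\geq 2$, and let them interact through an increasing, convex function $\varphi$ of their inner products. \citet{crmb} proved that the points synchronize on a complete graph when the Taylor coefficients of $\varphi'$ decrease. Their proof treats spheres and circles separately. On the circle, it goes through a matrix inequality, three cases and a lemma about closed hemispheres.

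We give one short argument for all dimensions, with no cases. The computation known to settle $d\geq3$ also settles $d=2$, once the mean of the points is subtracted. A strictness assumption in the theorem turns out to be unnecessary. We also shorten the proof of the companion result that, on the circle, monotonicity and convexity of $\varphi$ alone do not suffice.
\end{abstract}

\section{Introduction}

Following \citet{crmb}, we study the maximization of
\begin{equation}
  f(x_1,\dots,x_n)=\frac12\sum_{i,j=1}^n w_{ij}\,\varphi(\ip{x_i}{x_j})
  \qquad\text{over unit vectors } x_1,\dots,x_n\in\R^d .
  \tag{P}\label{P}
\end{equation}
Here $\varphi\in C^2([-1,1])$, and $w_{ij}=w_{ji}\geq0$ are the edge weights of a graph. If $\varphi'>0$ and the graph is connected, the global maxima are exactly the \emph{synchronized} states $x_1=\dots=x_n$. One would like to know when the ascending gradient flow of $f$ finds them.

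Two choices of $\varphi$ account for much of the interest in this question. With $\varphi(t)=t$ and $d=2$, the flow is the homogeneous model of \citet{kuramoto}. With $\varphi_\beta(t)=e^{\beta t}/\beta$ and unit weights, it is the model of self-attention studied by \citet{glpr}.

\subsection*{From the flow to the landscape}

Call a configuration \emph{second-order critical} if the Riemannian gradient of $f$ vanishes there and the Riemannian Hessian is negative semidefinite. Every local maximum is second-order critical. To pass from such points to the dynamics we use, as do \citet{crmb}, three standard facts. They concern the ascending gradient flow of a real-analytic function on a compact real-analytic Riemannian manifold.
\begin{itemize}
\item[(F1)] Every trajectory converges to a critical point, and the function is locally constant on its set of critical points \citep{loj65,loj84}.
\item[(F2)] The initial points whose trajectory converges to a critical point with a positive Hessian eigenvalue form a null set (\citealp[Thm.~III.7]{shub}; \citealp[Lem.~A.1]{glpr}).
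\item[(F3)] Local maxima are Lyapunov stable \citep{ak}.
\end{itemize}
These are the only results we use without proof, and only the statements about the flow depend on them.

\subsection*{Three theorems, and what is new in their proofs}

In dimension three and higher, convexity of $\varphi$ is enough.

\begin{theorem}[Spheres; {\citealp[Thm.~13]{mtg}}]\label{thm:spheres}
Let $d\geq3$, let the graph be connected, and suppose $\varphi'>0$ and $\varphi''\geq0$ on $[-1,1]$. Then every second-order critical point of $f$ is synchronized.
\end{theorem}

On the circle it is not, even when all weights are equal.

\begin{theorem}[Circles; {\citealp[Thm.~3]{crmb}}]\label{thm:circles}
Let $d=2$ and $w_{ij}=1$ for all $i,j$. There are $\varepsilon>0$ and $\tau\in(-1,1)$ such that the following holds for the increasing, convex, real-analytic function $\varphi(t)=\varepsilon\log(1+e^{(t-\tau)/\varepsilon})$. For every $n\geq5$, the flow started uniformly at random has positive probability of converging to a local maximum that is not synchronized.
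\end{theorem}

The main theorem of \citet{crmb}, and the main subject of this note, restores synchronization under a condition on the Taylor coefficients.

\begin{theorem}[Main theorem; cf.\ {\citealp[Thm.~4]{crmb}}]\label{thm:main}
Let $d\geq2$, $n\geq1$ and $w_{ij}=q_iq_j$ with $q_1,\dots,q_n>0$. Suppose that, for all $t\in[-1,1]$,
\[
  \varphi'(t)>0,\qquad \varphi''(t)\geq0,\qquad
  \varphi'(t)=\sum_{\ell\geq0}a_\ell t^\ell
  \quad\text{with}\quad a_0\geq a_1\geq a_2\geq\cdots.
\]
Then every second-order critical point of $f$ is synchronized. Hence the local maxima, the global maxima and the synchronized states coincide. If $\varphi$ is real-analytic, the flow converges to a synchronized state for almost every initial configuration.
\end{theorem}

\begin{corollary}[{\citealp[Cor.~5]{crmb}}]
These conclusions hold for $\varphi(t)=t$, for $\varphi_\beta$ with $0<\beta\leq1$ (where $a_\ell=\beta^\ell/\ell!$), and for $\varphi(t)=-\log(1+\delta-t)$ with $\delta>0$ (where $a_\ell=(1+\delta)^{-\ell-1}$).
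\end{corollary}

The original statement assumes in addition that $a_0>a_1$ or that $\varphi''>0$ on $[-1,1]$. Theorem~\ref{thm:main} needs neither, so it also covers $\varphi'(t)=1+t+t^2/2$, for example. The strict inequality $\varphi'>0$ has to stay: for $\varphi'(t)=1+t$ and $n=2$, an antipodal pair is critical with zero Hessian.

The only earlier proof we know is the original one. It first disposes of $d\geq3$ by Theorem~\ref{thm:spheres}, which is proved there by averaging the Hessian over motions of all points toward a common direction. For $d=2$ it starts again. The Hessian is written as a Laplacian and compressed to a $2\times2$ matrix inequality. Three cases follow, according to whether $a_0>a_1$ and, if not, whether an auxiliary graph is connected. Each case ends with a lemma on configurations in a closed hemisphere, whose proof has two cases of its own and tests the Hessian a second time.

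We keep only the averaging step (Section~\ref{sec:conditions}), which \citet[\S4]{crmb} set aside as insufficient for circles. It yields a scalar inequality. The first derivatives along the same motions show that this inequality survives any translation of the points. After translating their mean to the origin, the expansion of $(1-t)\varphi'(t)$ used in the original proof turns the inequality into the statement that a sum of squares is at most zero. One of those squares vanishes only at synchronized states (Section~\ref{sec:main}).

Section~\ref{sec:circles}, which is independent of the rest, gives a short proof of Theorem~\ref{thm:circles}.

\section{Further related work}

The computation in Section~\ref{sec:conditions} is not new. It is a form of the argument of \citet{mtg}, as presented by \citet[App.~C]{crmb} after \citet{mb}. For linear $\varphi$ on the circle, the resulting inequality is used by \citet{lxb}. In differential geometry, summing second variations over the same vector fields is a classical technique \citep{ls}. The positivity of the kernels $\ip{x}{y}^\ell$ is also classical \citep{schoenberg}. Our contribution is the centering step that joins these ingredients. It is reminiscent of the way \citet{hersch} uses coordinates as test functions when a center of mass vanishes.

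For linear $\varphi$ on the circle, complete graphs were treated by \citet{taylor}. Recent work goes well beyond the weights $q_iq_j$, through normalized Laplacians \citep{mcrae} and through rank-width \citep{wu}. Those results concern linear $\varphi$.

For nonlinear $\varphi$, \citet{pry} prove synchronization on the circle for $\varphi_\beta$ with every $\beta>0$, which Theorem~\ref{thm:main} does not give. With $F(\theta)=\sin\theta\,\varphi'(\cos\theta)$, and $\sigma\in(0,\pi]$ such that $F'<0$ on $(\sigma,\pi]$, their criterion reads
\[
  \sigma\int_{-\pi}^{\pi}\max\{F''',0\}\leq4\Big(1+\frac{\sigma}{2\pi}\Big)F'(0).
\]
It does not contain Theorem~\ref{thm:main}.\footnote{Take $\varphi'(t)=1+(t+\dots+t^L)/(2L)$ with $L$ odd. Theorem~\ref{thm:main} applies: $\varphi'$ increases because $1+t+\dots+t^L$ is the slope of a chord of the convex function $t^{L+1}$. Here $F'(0)=3/2$, whereas $F'(\theta)\to\cos\theta$ for each $\theta\in(0,\pi)$ as $L\to\infty$. Thus $\sigma\geq1$ eventually, and the integral, which is at least $\max|F''|$, tends to infinity. The right-hand side is at most $9$.}

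\section{Two optimality conditions}\label{sec:conditions}

Given a configuration, set
\[
  t_{ij}=\ip{x_i}{x_j}
  \qquad\text{and}\qquad
  c_{ij}=w_{ij}\,(1-t_{ij})\,\varphi'(t_{ij}).
\]
The $c_{ij}$ are symmetric in $i,j$, and they are nonnegative when $\varphi'>0$.

\begin{lemma}\label{lem}
If $\varphi''\geq0$, every second-order critical point of $f$ satisfies
\begin{equation}\label{eq:conditions}
  \sum_{i,j}c_{ij}\,x_i=0
  \qquad\text{and}\qquad
  \sum_{i,j}c_{ij}\,t_{ij}\geq(d-2)\sum_{i,j}c_{ij}.
\end{equation}
\end{lemma}

\begin{proof}
Let $u$ be a standard basis vector of $\R^d$ and put $p_i=\ip{u}{x_i}$. Move each $x_i$ along the geodesic with initial velocity $v_i=u-p_ix_i$, and hence initial acceleration $-\|v_i\|^2x_i$. At time zero,
\[
  \dot t_{ij}=(1-t_{ij})(p_i+p_j),
  \qquad
  \ddot t_{ij}=2\ip{v_i}{v_j}-t_{ij}\big(\|v_i\|^2+\|v_j\|^2\big).
\]
Therefore $0=\dot f=\sum_{i,j}c_{ij}\,p_i$ for every $u$, which is the first claim. Since $\varphi''\geq0$, we also have
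\begin{equation}\label{eq:second}
  0\geq\ddot f\geq\frac12\sum_{i,j}w_{ij}\,\varphi'(t_{ij})\,\ddot t_{ij}.
\end{equation}
Summing $\ip{v_i}{v_j}=1-p_i^2-p_j^2+t_{ij}p_ip_j$ over the $d$ choices of $u$ gives $d-2+t_{ij}^2$, which equals $d-1$ when $i=j$. Thus
\[
  \frac12\sum_u\ddot t_{ij}=d-2+t_{ij}^2-(d-1)t_{ij}=(1-t_{ij})(d-2-t_{ij}),
\]
and summing \eqref{eq:second} over $u$ gives the second claim.
\end{proof}

Theorem~\ref{thm:spheres} follows at once, although we do not need it below. For $d\geq3$, the inequality in \eqref{eq:conditions} implies $\sum_{i,j}w_{ij}\varphi'(t_{ij})(1-t_{ij})^2\leq0$, so the two ends of every edge coincide.

\section{Synchronization in every dimension: Theorem~\ref{thm:main}}\label{sec:main}

We evaluate one quadratic expression in the centered points in two ways. The optimality conditions make it nonnegative, and the Taylor coefficients make it nonpositive.

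\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take a second-order critical point. Let $m=\sum_iq_ix_i/\sum_iq_i$ and $y_i=x_i-m$, so that $\sum_iq_iy_i=0$. The two conditions in \eqref{eq:conditions}, with $d\geq2$, give in turn
\begin{equation}\label{eq:lower}
  \sum_{i,j}c_{ij}\ip{y_i}{y_j}=\sum_{i,j}c_{ij}\big(t_{ij}+\|m\|^2\big)\geq0.
\end{equation}
On the other hand, $(1-t)\varphi'(t)=a_0-\sum_{\ell\geq1}(a_{\ell-1}-a_\ell)\,t^\ell$ on $[-1,1]$. The tensors $T_\ell=\sum_iq_i\,x_i^{\otimes\ell}\otimes y_i$ satisfy $\|T_\ell\|^2=\sum_{i,j}q_iq_j\,t_{ij}^\ell\ip{y_i}{y_j}$ and $T_0=0$. Hence
\begin{equation}\label{eq:upper}
  \sum_{i,j}c_{ij}\ip{y_i}{y_j}=-\sum_{\ell\geq1}(a_{\ell-1}-a_\ell)\,\|T_\ell\|^2 .
\end{equation}
Comparing with \eqref{eq:lower}, we find that $T_\ell=0$ whenever $a_{\ell-1}>a_\ell$. This happens for some odd $\ell$, because
\[
  (a_0-a_1)+(a_2-a_3)+\cdots=\varphi'(-1)>0.
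\]
For that $\ell$, apply to $T_\ell$ the linear form $z_1\otimes\dots\otimes z_{\ell+1}\mapsto\ip{z_1}{z_2}\ip{z_3}{z_4}\cdots\ip{z_\ell}{z_{\ell+1}}$, which for $\ell=1$ is the trace. Since $\|x_i\|=1$ and $\sum_iq_iy_i=0$, we obtain
\[
  0=\sum_iq_i\ip{x_i}{y_i}=\sum_iq_i\|y_i\|^2 .
\]
So every $x_i$ equals $m$.

The claim about maxima follows because local maxima are second-order critical and synchronized states are global maxima. The claim about the flow follows from (F1) and (F2).
\end{proof}

\begin{remark}
The proof also bounds how unstable the other critical points are. At any critical point, the equalities in \eqref{eq:lower} and \eqref{eq:upper} hold, and the proof of Lemma~\ref{lem} gives $\sum_u\ddot f\geq-\sum_{i,j}c_{ij}t_{ij}$. As $\sum_u\sum_i\|v_i\|^2=n(d-1)$, keeping only the term $\ell=1$ yields
\[
  \lambda_{\max}(\operatorname{Hess}f)\geq\frac{a_0-a_1}{n(d-1)}\,
  \Big\|\sum_iq_i\,(x_i-m)(x_i-m)^\top\Big\|_{\mathrm F}^2 .
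\]
\end{remark}

\section{Spurious maxima on the circle: Theorem~\ref{thm:circles}}\label{sec:circles}

We use the same two configurations as \citet[\S5]{crmb}: a regular polygon for small $n$, which is a twisted state of \citet{wsg}, and a pentagon with repeated vertices for large $n$. They treat the latter with the implicit function theorem and a computation of the Hessian spectrum under repetition of points. Instead, we maximize $f$ near the pentagon and compare the two extreme points, as in the usual contraction arguments for oscillators \citep[see][]{db}.

\begin{proof}[Proof of Theorem~\ref{thm:circles}]
Fix $\tau=\cos(3/2)>0$ and write $x_i=(\cos\theta_i,\sin\theta_i)$. Let $f_\varepsilon$ be the function \eqref{P} in the statement, and let $f_0$ correspond to $\max\{t-\tau,0\}$. As $\varepsilon\to0$, we have $f_\varepsilon\to f_0$ uniformly for each $n$, and $\varphi'\to\mathbf 1_{\{t>\tau\}}$ uniformly outside any neighborhood of $\tau$.

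It suffices to find one $\varepsilon>0$ such that $f_\varepsilon$ has a nonsynchronized local maximum for every $n\geq5$. Indeed, by (F1) and (F3), all trajectories starting close enough to such a maximum converge to nearby points with the same value. Those points are again nonsynchronized local maxima.

\emph{Large $n$.} Write $\theta_i=2\pi i/5+\alpha_i$ and let $B=\{\alpha\in\R^n:\max\alpha-\min\alpha\leq1/5\}$. Put $i\sim j$ if $i-j\equiv0,\pm1\pmod5$. On $B$, the angle between $x_i$ and $x_j$ is at most $2\pi/5+1/5<3/2$ if $i\sim j$, and at least $4\pi/5-1/5>3/2$ otherwise. Hence, on $B$, the derivative $\partial_if_\varepsilon$ is within $n\eta(\varepsilon)$ of
\[
  g_i(\alpha)=\sum_{j\sim i}\sin(\theta_j-\theta_i),
\]
where $\eta(\varepsilon)$ does not depend on $n$ and tends to $0$ with $\varepsilon$. Also $|g_i(0)|\leq1$, since the sizes of the residue classes differ by at most one.

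The set $B$ is compact modulo common rotations, so $f_\varepsilon$ has a maximizer $\alpha$ on $B$. Let $\alpha_i$ be its largest entry and $\alpha_k$ its smallest, and suppose that $\alpha_i-\alpha_k=1/5$. The sine has slope at least $\tau$ on $[-3/2,3/2]$, so
\[
  g_i(\alpha)\leq1-\tau\sum_{j\sim i}(\alpha_i-\alpha_j),
  \qquad
  g_k(\alpha)\geq-1+\tau\sum_{j\sim k}(\alpha_j-\alpha_k).
\]
Each sum has nonnegative terms and runs over three of the five residue classes. The two sums therefore share at least $\lfloor n/5\rfloor$ indices, and
\[
  \partial_kf_\varepsilon-\partial_if_\varepsilon\geq\frac\tau5\Big\lfloor\frac n5\Big\rfloor-2-2n\eta(\varepsilon).
\]
There are $N$ and $\varepsilon_0>0$ such that this is positive for all $n\geq N$ and $\varepsilon\leq\varepsilon_0$. Raising $\alpha_k$ and lowering $\alpha_i$ by the same small amount then increases $f_\varepsilon$ without leaving $B$, a contradiction. So the maximizer lies in the interior of $B$ and is a local maximum. No point of $B$ is synchronized.

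\emph{The remaining $n$.} Let $5\leq n<N$ and $\theta_i=2\pi i/n$. No angle between two vertices equals $3/2$, because $\pi$ is irrational. Near this polygon, $f_0$ is thus a constant plus $\sum_{\{i,j\}\in E}\cos(\theta_i-\theta_j)$, where $E$ consists of the pairs at angle less than $3/2$. At the polygon, the gradient vanishes by symmetry, and the Hessian is the form
\[
  \alpha\mapsto-\sum_{\{i,j\}\in E}\cos(\theta_i-\theta_j)(\alpha_i-\alpha_j)^2 .
\]
These cosines are positive and $E$ contains all consecutive pairs, so the form is negative definite once $\theta_n$ is held fixed. In the other $n-1$ angles, choose a small closed ball centered at the polygon, containing no synchronized state, such that $f_0$ is strictly larger at the center than on the boundary. The same holds for $f_\varepsilon$ when $\varepsilon$ is small enough. Its maximum over the ball is then interior, and by rotation invariance it is a local maximum of \eqref{P}. Only finitely many $n$ are involved, so a single $\varepsilon\leq\varepsilon_0$ serves for all of them.
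\end{proof}

\section{Conclusions and perspectives}

The proof of Theorem~\ref{thm:main} uses only $d$ linear combinations of the first-order conditions and one scalar second-order condition. We end with two questions about the circle, with weights $w_{ij}=q_iq_j$, that it does not answer.
\begin{itemize}
\item (\textbf{Convexity}) The assumption $\varphi''\geq0$ serves only to discard a term in \eqref{eq:second}. Does Theorem~\ref{thm:main} hold without it?
\item (\textbf{Nonnegative coefficients}) Can $a_0\geq a_1\geq\cdots$ be weakened to $a_\ell\geq0$ for all $\ell$? That would put Theorem~\ref{thm:main} and the result of \citet{pry} for $\beta>0$ under one hypothesis.
\end{itemize}

\end{document}
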